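# A Sharp Logarithmic Gap between Individual and Worst-Case zCDP Accounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual privacy filter of Feldman and Zrnic charges each data point only for its own effect on each step of an adaptive computation. We ask how much of the resulting gain remains if a worst-case accountant may redesign the computation, using arbitrary queries and unlimited running time. We answer this for zero-concentrated differential privacy (zCDP), with a fixed parameter $\kappa$ and dataset size $n\to\infty$.

We construct a task, with exponentially long records, that the filter solves with budget $\kappa$, while every adaptive composition of Gaussian mechanisms that solves it has worst-case cost at least $(2-o(1))\kappa\ln n$. The task also requires $\Omega(\log n)$ steps from any composition of arbitrary $0.99\kappa$-zCDP algorithms that share no secret state. Conversely, every non-interactive $\kappa$-zCDP algorithm can be simulated, up to $o(1)$ total variation distance, by Gaussian mechanisms of total worst-case cost $(2+o(1))\kappa\ln n$. In this setting, the filter therefore attains the largest gain that any accounting method can have, including the leading constant.

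## 1 Introduction

Private algorithms are usually assembled from small steps. The standard analysis assigns each step its worst-case privacy parameter and adds up the results. Feldman and Zrnic [6] showed that one can keep a separate sum for every data point instead, even when the terms are chosen adaptively. Their *individual privacy filter* drops a point before its own sum exceeds the budget.

For a given algorithm the saving can be arbitrarily large. If each of $k$ steps looks at a different group of points, the two analyses differ by a factor of $k$. This does not show that the *problem* requires individual accounting. Another algorithm might merge the steps, ask nonlinear queries, or avoid computing the intermediate results altogether.

We compare the two methods after optimizing over algorithms. Can the filter solve a problem that worst-case accounting of small steps cannot solve at a comparable cost? If so, could a more refined accountant have a larger advantage still?

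For zCDP with a fixed parameter and unrestricted computation, the first answer is yes and the second is no. The largest possible advantage is a factor of $(2+o(1))\ln n$, and the filter achieves it.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the matching simulation. Section 5 contains a short exact converse to the filter for linear queries.

### 1.1 Overview of main results

In a *composition*, each step sees the dataset and the earlier outputs, and the steps share no secret state. The *worst-case cost* is the largest possible sum of the steps' zCDP parameters. In a *Gaussian composition*, each step releases an arbitrary vector-valued function of the dataset with Gaussian noise. Its *individual cost* is the largest total that the filter can charge to one point.

Our main result is a lower bound.

**Theorem 1.1.** *Fix $\kappa>0$. For every large $n$ there is a task on datasets of at most $n$ points, with records of $\exp(O(n^2))$ bits, such that:*

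1. *A Gaussian composition of counting queries with individual cost $\kappa$ solves the task with probability $1-o(1)$.*
2. *For each fixed $\theta\in(0,1)$, every composition of $\theta\kappa$-zCDP steps that solves the task with probability at least $1/2$ has at least*
$$\frac{(2-o(1))\ln n}{\ln\frac1{1-\theta}}\quad\text{steps.}$$
3. *Every Gaussian composition that solves the task with probability at least $1/2$ has worst-case cost at least $(2-o(1))\kappa\ln n$.*

Part 2 allows arbitrary algorithms as steps, and it exhibits a threshold at $\theta=1$. One $\kappa$-zCDP algorithm solves the task, but for large $n$ it takes more than $0.43\ln n$ algorithms that are each $0.99\kappa$-zCDP.

The task is pointer jumping among groups of geometrically increasing sizes. A group of $b$ points holds a pointer of about $\kappa b^2$ nats. A $\theta\kappa$-zCDP step can be imitated without access to that group, provided we keep about $e^{\theta\kappa b^2}$ candidate outputs. We withhold a larger group at each step and keep *all* the candidates. This turns the composition into a number-on-the-forehead communication protocol. Its messages are exponentially long, but still too short to follow the pointers.

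The second result shows that no larger gap exists.

**Theorem 1.2.** *Fix $\kappa>0$. Let $\mathcal A$ be any non-interactive $\kappa$-zCDP algorithm on datasets of at most $n$ points from a finite universe. There is a Gaussian composition of worst-case cost at most $(2+o(1))\kappa\ln n$ whose output, on every such dataset $S$, is within total variation distance $o(1)$ of $\mathcal A(S)$. Its privacy parameters are fixed in advance, and the $o(1)$ terms depend only on $n$ and $\kappa$.*

The simulator couples the outputs of $\mathcal A$ on all datasets and gives each candidate output a random label. It then learns the label of the correct candidate piece by piece. Once $H$ nats are known, the next $dH$ nats cost about $\kappa\,dH/H$. Integrating up to $H\approx\kappa n^2$ gives $2\kappa\ln n$.

Theorem 1.2 applies however the privacy of $\mathcal A$ was proved. In particular, it covers the finer accountant suggested in [6, Remark 3.2]. The simulator is not efficient, and it must know $\mathcal A$ in advance, so it does not apply to an outside analyst whose future queries are unknown.

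### 1.2 Related work

Rogers et al. [16] introduced privacy filters. Following [6], fully adaptive composition was developed further in [11, 15, 17, 20]. These works, like the optimal composition theorem [9], concern the guarantee enjoyed by a given sequence of steps. Our lower bound concerns all sequences that solve a given task. The algorithm in Theorem 1.1 charges each point only once, so the theorem also measures the power of parallel composition [14] and of the personalized budgets of Ebadi et al. [5].

The closest work in the central model concerns private selection. Steinke [18] asked whether adaptive Gaussian queries under worst-case zCDP accounting can match the exponential mechanism. Leeman and Manurangsi [12] matched its error up to a factor $(\log\log|\mathcal Y|)^{O(1)}$, where $\mathcal Y$ is the candidate set. Our Gaussian compositions are their model with vector-valued queries allowed. Asi et al. [1] study selection through federated interfaces. We know of no earlier task with a superconstant gap between zCDP algorithms and unrestricted Gaussian compositions.

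In the local model, Joseph et al. [8] used pointer jumping on a tree to separate fully interactive protocols from compositional ones. Our task has the same general form. A local randomizer sees one record, whereas each of our steps sees the whole dataset and can follow the entire path internally.

Lemma 3.2 is a variant of the pointer jumping lower bound of Viola and Wigderson [19], and uses their idea of running a protocol on many inputs that share a message. We prove it in full because we need unequal degrees, bounds on information in place of message length, and list outputs. The new ingredients of the lower bound are the multiscale task and the reduction from private composition.

The simulator also builds on known ideas. The coupling is the Poisson functional representation [13]. Identifying a shared sample through hash bits appears in [2], and thinning a candidate set to create a gap appears in [12]. We use distances to stable datasets as in [4], and compare datasets through their common subsets as in [7, 10].

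## 2 Preliminaries

A dataset is a multiset of at most $n$ points from a finite universe $\mathcal X$. Two datasets are *neighbors* if one is obtained from the other by deleting a point. The induced distance is $d(S,S')=|S\setminus S'|+|S'\setminus S|$.

We write $L=\ln n$ and measure information in nats. Asymptotic notation refers to $n\to\infty$. It may depend on $\kappa$ and other fixed constants, but not on the universe, dataset or algorithm.

**Definition 2.1 ([3]).** An algorithm $\mathcal A$ is *$\kappa$-zCDP* if $D_\alpha(\mathcal A(S)\|\mathcal A(S'))\le\alpha\kappa$ for all neighbors $S,S'$ and all $\alpha\ge1$, where $D_\alpha$ is the Rényi divergence.

**Fact 2.2 ([3]).** *Let $P,P'$ be the output laws of a $\kappa$-zCDP algorithm on datasets at distance at most $r$. Then $D_\alpha(P\|P')\le\alpha\kappa r^2$ for all $\alpha\geq 1$. Hence $\mathrm{KL}(P\|P')\le\kappa r^2$, and by Markov's inequality, for all $s>0$,*
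$$\Pr_{y\sim P}\Big[\ln\frac{dP}{dP'}(y)>\kappa r^2+2r\sqrt{\kappa s}\Big]\le e^{-s}.$$

**Fact 2.3.** *Let $v\in[D]$, $s>0$ and $A\ge\sqrt{2\ln D}+2s$. The largest coordinate of $Ae_v+N(0,I_D)$ is coordinate $v$, except with probability at most $2e^{-s^2/2}$.*

Indeed, an error requires noise below $-s$ in coordinate $v$, or noise above $\sqrt{2\ln D}+s$ in another coordinate.

### 2.1 Worst-case and individual costs

A *composition* first draws public coins $a_0$, independently of the data. For a fixed finite number of steps it then computes $a_t=\mathcal A_t(a_0,\dots,a_{t-1},S)$, using fresh randomness. Its output is a function of the transcript.

Let $\kappa_t$ be the zCDP parameter of $\mathcal A_t(a_0,\dots,a_{t-1},\cdot)$, which may depend on the earlier outputs. The *worst-case cost* is the supremum of $\sum_t\kappa_t$ over transcripts.

The composition is *Gaussian* if $a_t=f_t(S)+N(0,I)$, where the vector-valued function $f_t$ is determined by $a_0,\dots,a_{t-1}$. Let $\Delta_t(x)$ be the maximum of $\|f_t(S)-f_t(S')\|_2$ over neighbors that differ in the point $x$. The two costs are the suprema over transcripts of
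$$\sum_t\max_x\frac{\Delta_t(x)^2}{2}\quad\text{(worst-case)},\qquad\qquad \max_x\sum_t\frac{\Delta_t(x)^2}{2}\quad\text{(individual)}.$$

**Fact 2.4 ([6], Corollary 3.3, Theorem 4.3 and Remark 4.4).** *A composition that is stopped just before $\sum_t\kappa_t$ would exceed $W$ is $W$-zCDP. A Gaussian composition of individual cost at most $\kappa$ is $\kappa$-zCDP.*

A Gaussian step can be split into arbitrarily small steps without changing either cost. To do so, ask $f_t/\sqrt N$ a total of $N$ times and divide the sum of the answers by $\sqrt N$.

A *task* specifies a correct output for each dataset in some family. To solve it with probability $p$ is to succeed with probability at least $p$ on every dataset in the family. Privacy is required on all datasets.

## 3 A lower bound for worst-case accounting

We first define the task and solve it with the filter. We then prove a communication lower bound and reduce private composition to it.

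### 3.1 Pointer jumping with growing groups

Let
$$b_j=\big\lceil L^2(1+1/L)^j\big\rceil,\qquad D_j=\big\lfloor\exp\big((1-1/L)\kappa b_j^2\big)\big\rfloor,$$
and let $k$ be the largest integer with $b_1+\dots+b_k\le n$. Then $k=O(L^2)$, and
$$L^2\le b_1=n^{o(1)},\qquad b_k=n^{1-o(1)},\qquad b_{j+1}/b_j=1+o(1)\ \text{ uniformly in } j.\tag{1}$$

A *table* at level $j$ is a function $x_j:[D_1]\times\dots\times[D_{j-1}]\to[D_j]$. In particular, $x_1$ is an element of $[D_1]$. Tables $x_1,\dots,x_k$ define the pointers
$$p_j=x_j(p_1,\dots,p_{j-1}).$$
A record is a pair consisting of a level and a table at that level. An instance contains $b_j$ copies of $(j,x_j)$ for each $j$. We call these copies *group $j$*. The task is to output $(p_1,\dots,p_k)$.

**Proposition 3.1.** *A Gaussian composition of counting queries with individual cost $\kappa$ solves the task with probability $1-o(1)$.*

*Proof.* Suppose that estimates $\hat p_1,\dots,\hat p_{j-1}$ have been computed. For each $v\in[D_j]$, count the records $(j,x)$ with $x(\hat p_1,\dots,\hat p_{j-1})=v$. Release each count multiplied by $\sqrt{2\kappa}$, with standard Gaussian noise. Let $\hat p_j$ be the index of the largest answer.

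On every transcript, each record in the universe contributes to exactly one count. The individual cost is therefore $\kappa$.

If the earlier estimates are correct, Fact 2.3 applies with $A=b_j\sqrt{2\kappa}$ and $s=A/(4L)$, because $\sqrt{2\ln D_j}\le A(1-\frac1{2L})$. The total failure probability is at most $2k\,e^{-\kappa L^2/16}=o(1)$. ∎

This is the sparse query algorithm of [6, Theorem 1.2] with sparsity one.

### 3.2 Messages that each miss one table

In this subsection $D_1,\dots,D_{R+1}$ are arbitrary positive integers. Let $x_1,\dots,x_{R+1}$ be independent, uniformly random tables with these ranges, and let $p_1,\dots,p_{R+1}$ be their pointers. We write $x_{-j}$ for all tables except $x_j$.

**Lemma 3.2.** *Let $1\le R\le n$, and let $\ell_1,\dots,\ell_{R+1}$ be positive integers with $n^3\ell_j\le D_j$. Suppose that messages $C_1,\dots,C_R$ are generated in order, with $C_j\sim K_j(\cdot\mid C_{<j},x_{-j})$. Suppose also that there are kernels $Q_j$ such that, for all values of the arguments,*
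$$\mathrm{KL}\big(K_j(\cdot\mid C_{<j},x_{-j})\,\big\|\,Q_j(\cdot\mid C_{<j})\big)\le\ell_j .$$
*If $\mathcal L$ is a list of at most $\ell_{R+1}$ values determined by the messages, then*
$$\Pr[p_{R+1}\in\mathcal L]\le 2(R+1)\sqrt R/n.$$

*Proof.* Put $t_j=n^2\ell_j$ and $M_j=t_1\cdots t_j$. We construct random variables $W_0,\dots,W_R$ jointly with the tables. The variable $W_j$ specifies $M_j$ *threads*. Thread $i$ consists of tables $x^i_{\le j}$ and messages $C^i_{\le j}$, and all threads share the remaining tables $x_{>j}$. We maintain the following invariant:
$$(x^i_{\le j},\,x_{>j},\,C^i_{\le j})\ \text{ has the same law as }\ (x_{\le j},\,x_{>j},\,C_{\le j}),\quad\text{for each } i.\tag{2}$$

**Construction.** The variable $W_0$ is constant and has one empty thread. At stage $j$, write $Y=x_{>j}$. Independently for each existing thread $i$, draw
$$C^i_j\sim K_j(\cdot\mid C^i_{<j},x^i_{<j},Y).$$
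Let $B$ consist of $W_{j-1}$ and these messages. Next, draw $t_j$ conditionally independent tables $x_j^{(1)},\dots,x_j^{(t_j)}$ from the law of $x_j$ given $(B,Y)$. Let $W_j$ consist of $B$ and these tables. The new thread $(i,s)$ extends thread $i$ by the message $C^i_j$ and the table $x_j^{(s)}$.

Since $(B,Y,x_j^{(s)})$ has the same law as $(B,Y,x_j)$, invariant (2) is preserved.

**Information per thread.** Let $I_j=I(x_{>j};W_j)$. The assumption on $K_j$ gives
$$I(Y;B)\le I_{j-1}+M_{j-1}\ell_j .$$
The new messages are independent of $x_j$ given $(W_{j-1},Y)$, and $x_j$ is independent of $Y$. Thus
$$I(x_j;B,Y)=I(x_j;W_{j-1}\mid Y)\le I_{j-1}.\tag{3}$$
The new tables are independent given $(B,Y)$, so subadditivity of entropy and (3) give
$$I\big(Y;x_j^{(1)},\dots,x_j^{(t_j)}\mid B\big)\le t_j\,I(Y;x_j\mid B)\le t_jI_{j-1}.$$
By the chain rule, $I_j\le(t_j+1)I_{j-1}+M_{j-1}\ell_j$. Dividing by $M_j$,
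$$\frac{I_j}{M_j}\le(1+n^{-2})\frac{I_{j-1}}{M_{j-1}}+n^{-2}.$$
Since $I_0=0$, we obtain
$$I_j/M_j\le(1+n^{-2})^j-1\le 2R/n^2.\tag{4}$$

**The next pointer is nearly uniform.** The *address* $v_i$ of a thread is the sequence of pointers defined by its tables. Call a thread *isolated* if no other thread at its stage has the same address.

Let $1\le j\le R+1$, and let $Z$ be any random variable that determines $W_{j-1}$ and satisfies $I(x_j;Z)\le I_{j-1}$. For a thread $i$ of $W_{j-1}$, let $\pi_i$ be the law of $x_j(v_i)$ given $Z$. Let $U$ be the uniform law on $[D_j]$.

Isolated threads read distinct entries of $x_j$, and KL divergence from a product measure is superadditive. Therefore
$$\mathbb E\sum_{i\text{ isolated}}\mathrm{KL}(\pi_i\|U)\le I(x_j;Z).$$
Pinsker's inequality, Cauchy–Schwarz and (4) now give
$$\frac1{M_{j-1}}\,\mathbb E\sum_{i\text{ isolated}}\mathrm{TV}(\pi_i,U)\le\frac{\sqrt R}{n}.\tag{5}$$

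**Most threads remain isolated.** At stage $j$, apply (5) with $Z=(B,Y)$, as (3) permits. If $i$ is isolated, then $(i,s)$ is isolated unless $x_j^{(s)}(v_i)=x_j^{(s')}(v_i)$ for some $s'\ne s$. Given $Z$ and the other new tables, this has probability at most $t_j/D_j+\mathrm{TV}(\pi_i,U)$. Since $t_j/D_j\le1/n$, the expected fraction of non-isolated threads grows by at most $2\sqrt R/n$ per stage.

**The final list.** Let $\mathcal L^i$ be the list computed from the messages of thread $i$ of $W_R$. By (2),
$$\Pr[p_{R+1}\in\mathcal L]=\frac1{M_R}\sum_i\Pr\big[x_{R+1}(v_i)\in\mathcal L^i\big].$$
Non-isolated threads contribute at most $2R\sqrt R/n$. By (5) with $j=R+1$ and $Z=W_R$, isolated threads contribute at most $\ell_{R+1}/D_{R+1}+\sqrt R/n\le2\sqrt R/n$. ∎

### 3.3 From private steps to messages

We return to the task of Section 3.1.

**Theorem 3.3.** *Fix $\theta\in(0,1)$ and $0<c<2/\ln\frac1{1-\theta}$. There is a distribution over instances on which every composition of at most $c\ln n$ steps, each $\theta\kappa$-zCDP, succeeds with probability $o(1)$.*

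*Proof.* Pad the composition to exactly $R=\lfloor c\ln n\rfloor$ steps. It suffices to prove the bound for each fixed value of the public coins.

**The distribution.** Choose a constant $\lambda>1/(1-\theta)$ with $c<2/\ln\lambda$. By (1), for large $n$ we can select $R+1$ levels so that the squared group size grows by a factor of at least $\lambda$ from each selected level to the next.

Set every unselected table to the constant $1$. Let the selected tables be independent, uniformly random functions of the earlier selected pointers. Renumber the selected levels as $1,\dots,R+1$, so that $b_{j+1}^2\ge\lambda b_j^2$. Let $S$ be the resulting dataset, and let $S^{(j)}$ be $S$ with the $j$-th selected group deleted.

**A tree of transcripts.** Put
$$w_j=\theta\kappa b_j^2+2b_j\sqrt{\theta\kappa L},\qquad N_j=\lceil ne^{w_j}\rceil .$$
We grow a tree of depth $R$ whose root is the empty transcript. Each node $a_{<j}$ at depth $j-1$ receives $N_j$ children, drawn independently from $\mathcal A_j(a_{<j},S^{(j)})$. Let $C_j$ be the entire layer at depth $j$. Each leaf determines a guess for $p_{R+1}$. Let $\mathcal L$ be the list of these guesses.

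**The tree nearly contains a true run.** Fix $S$ and a node $a_{<j}$. Write $P=\mathcal A_j(a_{<j},S)$ and $P'=\mathcal A_j(a_{<j},S^{(j)})$. By Fact 2.2, the event $E=\{dP/dP'\le e^{w_j}\}$ satisfies $P(E)\ge1-1/n$.

Scan the children of the node, accepting a child $y$ with probability
$$e^{-w_j}\,\frac{dP}{dP'}(y)\,\mathbf 1_E(y).$$
No child is accepted with probability at most $e^{-(n-1)}\le1/n$, and in that case we choose one arbitrarily. Otherwise we choose the first accepted child, which has law $P(\cdot\mid E)$. The chosen child is therefore within total variation distance $2/n$ of $P$.

Applying this procedure from the root selects a leaf whose law is within $2R/n$ of the true transcript on $S$. Hence
$$\Pr[\text{the composition succeeds}]\le\Pr[p_{R+1}\in\mathcal L]+2R/n.\tag{6}$$
The selection is used only to prove (6). It plays no part in generating the tree.

**The layers satisfy Lemma 3.2.** Layer $C_j$ is generated from the earlier layers and $x_{-j}$. Let $Q_j$ generate the same layer using the empty dataset. By Fact 2.2, each node contributes at most $\theta\kappa n^2$ to the divergence from $Q_j$. We may thus take
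$$\ell_j=\lceil\kappa n^2\rceil N_1\cdots N_j\quad(j\le R),\qquad \ell_{R+1}=\ell_R .$$
Since $b_i\ge L^2$, we have $\ln N_i=(\theta+o(1))\kappa b_i^2$ uniformly in $i$. Summing a geometric series gives
$$\ln(n^3\ell_j)\le\Big(\frac{\theta\lambda}{\lambda-1}+o(1)\Big)\kappa b_j^2 .$$
The choice of $\lambda$ means that $\theta\lambda/(\lambda-1)<1$, whereas $\ln D_j=(1-o(1))\kappa b_j^2$. So $n^3\ell_j\le D_j$ for all $j$ when $n$ is large. Lemma 3.2 and (6) bound the success probability by $O(R^{3/2}/n)=o(1)$. ∎

### 3.4 Adaptively chosen privacy parameters

The Rényi filter converts this bound on the number of steps into a bound on their total cost.

**Corollary 3.4.** *Fix $\theta\in(0,1)$. Suppose that a composition solves the task with probability at least $1/2$, and that $\kappa_t\le\theta\kappa$ always holds. Then its worst-case cost $W$ satisfies*
$$W\ge(2-o(1))\,c_\theta\,\kappa\ln n,\qquad\text{where}\quad c_\theta=\frac{\sqrt\theta-\theta}{\ln\frac1{1-\sqrt\theta}} .$$
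*For a Gaussian composition, with no restriction on the step sizes, $W\ge(2-o(1))\kappa\ln n$.*

*Proof.* Divide the steps into consecutive blocks, ending a block just before its cost would exceed $\sqrt\theta\,\kappa$. By Fact 2.4, each block is a $\sqrt\theta\,\kappa$-zCDP algorithm given the earlier transcript.

Every block except the last costs more than $(\sqrt\theta-\theta)\kappa$. There are therefore at most $1+W/((\sqrt\theta-\theta)\kappa)$ blocks. Theorem 3.3, applied with $\sqrt\theta$ in place of $\theta$, proves the first claim.

Gaussian steps can be split at no cost, so for a Gaussian composition the first claim holds for every fixed $\theta$. Finally, $c_\theta\to1$ as $\theta\to0$. ∎

Proposition 3.1, Theorem 3.3 and Corollary 3.4 together prove Theorem 1.1.

## 4 Simulating zCDP algorithms via Gaussian composition

We now prove Theorem 1.2. Let $P_S$ be the law of $\mathcal A(S)$. By Fact 2.2 these laws are mutually absolutely continuous. Fix positive, finite densities $\phi_S=dP_S/dP_\emptyset$, with $\phi_\emptyset=1$.

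### 4.1 Winners and their labels

The public coins consist of a Poisson process $\{(\tau_i,y_i)\}$ with intensity $\mathrm{Leb}_{(0,\infty)}\otimes P_\emptyset$, together with an independent, infinite, uniformly random binary *label* for each point. For a dataset $T$, put
$$u_i(T)=\tau_i/\phi_T(y_i).$$
By the mapping theorem, $\{(u_i(T),y_i)\}$ is a Poisson process with intensity $\mathrm{Leb}_{(0,\infty)}\otimes P_T$.

The *winner* of $S$ is the index $i$ that minimizes $u_i(S)$. Almost surely, every dataset has a unique winner. For the winner, $u_i(S)$ is a standard exponential variable and $y_i\sim P_S$. It therefore suffices to identify the winner with probability $1-o(1)$.

We will learn longer and longer prefixes of its label. Let $g(r)=\sqrt{2\kappa r^3L}$ and $\eta=L^{-1/4}$. The prefix lengths are
$$h_0=0,\qquad h_1=\lceil\sqrt L\rceil,\qquad h_{t+1}=\lceil(1+\eta)h_t\rceil\quad(t\ge1).$$
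We stop at the first index $m$ for which
$$h_m\ln2>\kappa n^2+5g(n)+2\sqrt L.\tag{7}$$
Uniformly in $t\ge1$ we have $h_{t+1}-h_t=(1+o(1))\eta h_t$. It follows that $m=(2+o(1))L/\eta$.

**Definition 4.1.** Given the public coins, a dataset $S$ with winner $i$ is *regular* if the following hold for every $T\subseteq S$, where $r=|S\setminus T|$:

* **(R1)** $\ln u_i(T)\le\kappa r^2+2g(r)+\sqrt L$.
* **(R2)** For every $t\in[m]$ and every $i'\ne i$ whose label shares its first $h_t$ bits with that of $i$,
$$\ln u_{i'}(T)\ge h_t\ln2-3g(r)-\sqrt L .$$

**Lemma 4.2.** *Each fixed dataset is regular with probability $1-o(1)$.*

*Proof.* There are at most $n^r$ datasets $T\subseteq S$ with $|S\setminus T|=r$. For $r\ge1$, put $s=2rL$, so that $g(r)=r\sqrt{\kappa s}$ and $e^{-s}=n^{-2r}$.

For (R1), write
$$\ln u_i(T)=\ln u_i(S)+\ln\frac{\phi_S(y_i)}{\phi_T(y_i)}.$$
The first term exceeds $\sqrt L$ with probability $o(1)$. The second is zero when $r=0$. For $r\ge1$, by Fact 2.2, it exceeds $\kappa r^2+2g(r)$ with probability at most $n^{-2r}$. The union bound over $T$ adds $\sum_{r\ge1}n^{-r}\le2/n$.

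For (R2), fix $t$ and write $H=h_t\ln2$. Call $i'\ne i$ a *rival* if its label shares its first $h_t$ bits with that of $i$. Given the unlabeled process, each $i'\ne i$ is a rival with probability $e^{-H}$. The expected number of rivals with $\ln u_{i'}(S)<H-\sqrt L$ is therefore at most $e^{-\sqrt L}$. This handles $r=0$.

Now let $r\ge1$. A rival that satisfies (R2) at $S$ but violates it at $T$ has
$$\ln u_{i'}(T)<H-3g(r)\qquad\text{and}\qquad\ln\frac{\phi_T(y_{i'})}{\phi_S(y_{i'})}>3g(r).$$
The expected number of such rivals is at most
$$e^{-3g(r)}\,P_T\big[\ln(\phi_T/\phi_S)>3g(r)\big].$$
If $\kappa r^2\ge s$, then $g(r)\ge s$, and the first factor is at most $e^{-s}$. Otherwise $3g(r)\ge\kappa r^2+2g(r)$, and the second factor is at most $e^{-s}$ by Fact 2.2.

Summing over $T$ and $t$, (R2) fails with probability at most $m(e^{-\sqrt L}+2/n)=o(1)$. ∎

The next lemma explains why later bits of the label are cheaper to learn. Let $C=5\sqrt{2\kappa}+2$, and let $\rho_t$ be the smallest real number $\rho\ge1$ with
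$$h_t\ln2\le\frac{\kappa\rho^2}{4}+C\sqrt{\rho^3L}.\tag{8}$$

**Lemma 4.3.** *Let $S,S'$ be regular datasets with different winners whose labels share their first $h_t$ bits. Then $d(S,S')\ge\rho_t$.*

*Proof.* Write $d=d(S,S')$. The winners differ, so $d\ge1$. This settles the case $t=0$, where $\rho_0=1$.

For $t\ge1$, let $T=S\cap S'$. By symmetry, assume $|S\setminus T|\le d/2$. Let $i$ be the winner of $S$. Condition (R2) for $S'$ and condition (R1) for $S$ give
$$h_t\ln2-3g(d)-\sqrt L\ \le\ \ln u_i(T)\ \le\ \frac{\kappa d^2}{4}+2g(d)+\sqrt L .$$
Thus $d$ satisfies (8). ∎

### 4.2 Learning the label

Let
$$A_t=\sqrt{2(h_{t+1}-h_t)\ln2}+2L^{1/16}.$$
The distance from a dataset to an empty family is taken to be infinite.

> **Algorithm 1: Gaussian simulation of $\mathcal A$**
>
> **Input:** dataset $S$.
>
> Draw the public coins, and let $z$ be the empty string. For $t=0,\dots,m-1$:
>
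> 1. For each $v\in\{0,1\}^{h_{t+1}-h_t}$, let $G_v$ be the family of regular datasets whose winner's label begins with $zv$.
> 2. Release $f_t(S)+N(0,I)$, where $f_t(S)_v=A_t\max\{0,\ 1-2d(S,G_v)/\rho_t\}$.
> 3. Append to $z$ the index of the largest released coordinate.
>
> **Return** $y_i$, where $i$ minimizes $\tau_i$ among the points whose label begins with $z$.

The families $G_v$ depend only on the public coins and on $z$. Algorithm 1 is therefore a Gaussian composition.

*Proof of Theorem 1.2.* **Accuracy.** Suppose that $S$ is regular and that the current $z$ is a prefix of its winner's label. Then $S\in G_v$ for the correct continuation $v$, and Lemma 4.3 gives $f_t(S)=A_te_v$. By Fact 2.3, all $m$ continuations are found except with probability at most $2m\exp(-L^{1/8}/2)=o(1)$.

Now apply (R1) and (R2) with $T=\emptyset$, for which $u_i(T)=\tau_i$. By (7), the winner has a smaller $\tau_i$ than every other point with the final prefix $z$. Together with Lemma 4.2, this shows that the algorithm returns the winner's $y_i$ with probability $1-o(1)$.

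**Sensitivity.** For any value of $z$, the families $G_v$ are at pairwise distance at least $\rho_t$, by Lemma 4.3. So $f_t$ has at most one nonzero coordinate on any dataset.

Let $S,S'$ be neighbors. Each coordinate changes by at most $2A_t/\rho_t$ between them. If $f_t(S)$ and $f_t(S')$ are nonzero in different coordinates $v$ and $v'$, then $d(S,G_v)+d(S',G_{v'})\ge\rho_t-1$. In that case the two nonzero values sum to at most $2A_t/\rho_t$.

In all cases $\|f_t(S)-f_t(S')\|_2\le2A_t/\rho_t$. Step $t$ therefore costs at most $2A_t^2/\rho_t^2$, a number fixed in advance.

**Total cost.** Step $0$ costs $O(\sqrt L)$. For $t\ge1$ we have $h_{t+1}-h_t\ge L^{1/4}$, and hence $A_t^2=(2+o(1))\eta h_t\ln2$. By (8), the cost of step $t$ is at most
$$(4+o(1))\,\eta\,\frac{h_t\ln2}{\rho_t^2}\ \le\ (1+o(1))\,\eta\Big(\kappa+4C\sqrt{L/\rho_t}\Big).$$
There are $O(\eta^{-1}\log L)$ steps with $h_t<L^4$. Since $\rho_t\ge1$, they cost $O(\sqrt L\log L)=o(L)$ in total.

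In each remaining step, (8) implies $\rho_t=\Omega(L^2)$, so the step costs at most $(\kappa+o(1))\eta$. There are at most $m=(2+o(1))L/\eta$ such steps. The total cost is at most $(2+o(1))\kappa\ln n$. ∎

**Remark 4.4.** Both theorems use group privacy for groups of all sizes, so they do not settle the corresponding questions for approximate differential privacy or a single Rényi order. We also leave open whether the lower bound holds for records of polynomial length, and whether the upper bound holds when $\kappa$ tends to zero with $n$.

## 5 An exact converse for linear queries

The preceding sections allow the algorithm to change. For the main applications in [6], namely linear queries and full-batch noisy gradient descent, the filter is also optimal when the algorithm is held fixed and its transcript is released. In this section datasets may have any finite size.

**Proposition 5.1.** *Consider a Gaussian composition with linear queries $f_t(S)=\sum_{x\in S}q_t(x)$. Its transcript is $\kappa$-zCDP on datasets of all sizes if and only if, for every $x\in\mathcal X$, almost surely*
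$$\frac12\sum_t\|q_t(x)\|_2^2\le\kappa .$$

*Proof.* The transcript laws on different datasets have the same null sets, so "almost surely" is unambiguous. Sufficiency is [6, Corollary 3.3].

For necessity, run the composition on the empty dataset. Put $V=\frac12\sum_t\|q_t(x)\|_2^2$ and $Z=\sum_t\langle q_t(x),a_t\rangle$. The log-likelihood ratio of the empty dataset against the dataset of $r$ copies of $x$ is $r^2V-rZ$. Fact 2.2 with $s=r$ gives
$$\Pr\Big[V-Z/r>\kappa+2\sqrt{\kappa/r}\Big]\le e^{-r}.$$
The variables $V$ and $Z$ do not depend on $r$. Letting $r\to\infty$ shows that $V\le\kappa$ almost surely. ∎
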